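\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mc}{\mathsf{c}}
\newcommand{\me}{\mathsf{e}}

\title{Optimal spectral gap of exact Markov kernels with $L$ gradient evaluations on Gaussian and Student targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

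\begin{document}
\maketitle

\begin{abstract}
Hamiltonian, Hug, Weave and learned transforms are different ways of spending a few gradient evaluations in one iteration of Markov chain Monte Carlo. We ask how much any method can obtain from $L$ evaluations. Consider an algorithm that leaves every smooth target exactly invariant and evaluates the potential and its gradient at no more than $L$ new points per iteration. It need not be reversible or of Metropolis type. For $2\le\kappa\le d$ and $d\ge CL^7$, we prove that every smooth elliptical family on $\R^d$ contains a target, with scale matrix of condition number at most $\kappa$, on which the spectral gap of the symmetrised kernel is at most $CL^2\kappa^{-1}d^{-1/(2L+1)}$. The same bound holds for Weave-type kernels with $L$ bounces. On Gaussian targets, and on centred Student targets with known degrees of freedom, an explicit reversible kernel attains the minimum of this rate and $1$, up to an absolute constant. On these targets, for $\kappa\le d^{1/4}$, the best fixed budget gives a cost per relaxation time of order $\sqrt\kappa+\log d/\log(e+\kappa^{-1/2}\log d)$, whether or not persistent momentum is allowed.
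\end{abstract}

\noindent\textbf{\textit{Keywords---}} Markov chain, optimal scaling, Hamiltonian Monte Carlo, spectral gap, query complexity

\section{Introduction}

In many Bayesian computations, most of the time is spent on evaluating the posterior density and its gradient. A Markov kernel is therefore judged by how far it moves for a given number of evaluations. For the classical kernels this is described by the theory of optimal scaling. On regular product targets in dimension $d$, the random-walk Metropolis kernel needs order $d$ evaluations per effective sample \citep{RGG}, the Metropolis-adjusted Langevin kernel needs $d^{1/3}$ \citep{RR}, and the leap-frog Hamiltonian Monte Carlo kernel needs $d^{1/4}$ \citep{BPRSS}.

There are many other ways to use a gradient. One can reflect the velocity in a level set \citep{LS}, or feed the gradient to a trained network \citep{LHS}. \citet{KS} describe such methods as reversible transforms of the state and an auxiliary variable. They introduce the Weave transform, which alternates rotations and reflections, and combine it with a Haar mixture over the scale in order to handle heavy tails. They then compare the competing transforms numerically with the number $L$ of steps per iteration held fixed. This comparison raises a question that no list of competitors can settle. What is the best that any kernel can do with $L$ gradient evaluations?

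We answer this question, up to absolute constants, for Gaussian and Student targets whose scale matrix is unknown and has condition number at most $\kappa$. Put
\begin{equation}\label{eq:rate}
\gamma_L=\frac{L^2}{\kappa\,d^{1/(2L+1)}} .
\end{equation}
Suppose that $2\le\kappa\le d$ and $d\ge CL^7$. Among the algorithms that are exactly invariant for every smooth target and use at most $L$ new evaluations per iteration, the best worst-case spectral gap is of order $\min\{1,\gamma_L\}$. Thus one, two and three evaluations give $d^{-1/3}$, $d^{-1/5}$ and $d^{-1/7}$.

The main result is the upper bound (Theorem \ref{thm:upper}). It holds in every smooth elliptical family, whatever the tails. The evaluation points may be chosen adaptively by any measurable rule, and we assume neither an accept--reject step nor reversibility. For a non-reversible kernel the gap is that of its additive symmetrisation. The matching lower bound (Theorem \ref{thm:lower}) comes from a Hamiltonian transform with unequal steps, combined with a scale mixture in the Student case. Optimising over $L$ gives the least cost of relaxation (Theorem \ref{thm:cost}).

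Earlier obstructions are mostly of two kinds. The first concerns a given algorithm or a parametric family of proposals; see \citet{CLA}, \citet{LST}, \citet{WSC}, \citet{VLZ} and \citet{ALPW}. The second concerns all algorithms, but for the task of producing one approximate sample. In the Gaussian case, \citet{CDL} show that this takes order $\sqrt\kappa\log d$ evaluations when $\kappa$ is at most a small power of $d$; see \citet{ZS} for recent non-Gaussian bounds. We borrow from \citet{CDL} the reduction of adaptive evaluations to polynomials in the precision matrix. However, an argument that tolerates small errors cannot give the exponent in (\ref{eq:rate}), as Remark \ref{rem:ula} shows. We use exact invariance on rough targets to constrain the behaviour of the algorithm on an elliptical one.

On the constructive side, \citet{DRVZ} reach the scaling $d^{-1/5}$ with higher derivatives, and \citet{DSZ} give a unified account of such scalings. \citet{BCS} and \citet{MKS} design multi-stage integrators for Gaussian targets, and \citet{AGS} obtain the cost $\sqrt\kappa\,d^{1/4}$, up to logarithms, with long random leap-frog trajectories. Our step sizes are the classical element values of the Butterworth ladder filter.

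Section \ref{sec:model} defines the class of algorithms. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:kernel} constructs kernels that attain it, and Section \ref{sec:cost} optimises the budget. Section \ref{sec:discussion} discusses the scope of the results.

\subsection{Notation}

The normal distribution on $\R^d$ is $\mathcal N_d(m,\Sigma)$, and $\mathcal G(a,b)$ is the gamma distribution with shape $a$ and rate $b$. We use $|\cdot|$ for the Euclidean norm, the operator norm and the cardinality. Smooth means $C^\infty$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout, $L\ge1$ and
\[
n=2L+1 .
\]
For a kernel $P$ with invariant distribution $\Pi$, let $x\sim\Pi$ and $y\sim P(x,\cdot)$, and define
\[
\Gap(P)=\inf_{\varphi}\frac{\E[(\varphi(y)-\varphi(x))^2]}{2\operatorname{Var}\varphi(x)},
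\qquad
\trel(P)=\inf\{t\in\mathbb N:\|P^t\|_{L^2_0(\Pi)}\le1/2\}.
\]
Here $\varphi$ ranges over the non-constant elements of $L^2(\Pi)$, and $L_0^2(\Pi)$ consists of those elements with mean zero. Thus $\Gap(P)$ is the right spectral gap of $(P+P^*)/2$.

\section{Exact kernels with a gradient budget}\label{sec:model}

A \emph{potential} is a smooth function $U:\R^d\to\R$ with $\int e^{-U}<\infty$. Its target is $\Pi(\dif x)\propto e^{-U(x)}\dif x$.

\begin{definition}[$L$-sampler]
A sampler receives a state $x$ and an independent random seed, makes a sequence of calls, and returns a state $y$. Each call, and the output, is a Borel function of $x$, the seed and the preceding answers. An \emph{$L$-sampler} is of one of two types.
\begin{itemize}
\item[(I)] A call at $q$ returns $(U(q),\nabla U(q))$. The first call is at $x$, and there are at most $L$ further calls.
\item[(II)] A value call at $q$ returns $U(q)$, and a field call returns $\xi(q)$, where $\xi:\R^d\to\R^d$. The first call is a value call at $x$, and there are at most $L$ further calls of each kind.
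\end{itemize}
The sampler is \emph{exact} if its kernel leaves $\Pi$ invariant for every potential $U$ and, in type II, for every smooth $\xi$. The kernel of a type II sampler for a given target is the one obtained with $\xi=\nabla U$.
\end{definition}

The first call is not charged, because its answer is usually stored from the preceding iteration.

\begin{example}[Hamiltonian and Langevin kernels]
The Hamiltonian Monte Carlo kernel with $L$ leap-frog steps is an exact $L$-sampler of type I. Any Metropolis--Hastings kernel whose proposal distribution is determined by $(x,U(x),\nabla U(x))$ is an exact $1$-sampler of type I.
\end{example}

\begin{example}[Hug and Weave kernels]
Reflection of the velocity in the hyperplane orthogonal to a vector field preserves the isotropic normal distributions, whatever the field is. Hence the Hug, Weave-Metropolis and Haar-Weave-Metropolis kernels with $L$ bounces are exact $L$-samplers of type II \citep[Sections 2 and 4]{KS}. The known gradient of the log reference density can be added to $\xi$ without a call.
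\end{example}

\begin{definition}[Lifted sampler]\label{def:lift}
A \emph{lifted $L$-sampler} updates a pair $(x,w)$ under the same rules for calls. It is exact if, for the same $U$ and $\xi$ as above, it preserves $\Pi(\dif x)\lambda(x,\dif w)$, where $\lambda$ does not depend on $U$ or $\xi$.
\end{definition}

This covers persistent momenta and direction variables. Drawing $w\sim\lambda(x,\cdot)$, making one lifted step and discarding $w$ gives an exact $L$-sampler.

\begin{definition}[Elliptical family]
Let $\mathcal A_\kappa$ be the set of symmetric $d\times d$ matrices with spectrum in $[1,\kappa]$. A \emph{profile} is a smooth $f:[0,\infty)\to\R$ such that $f(|x|^2)$ is a potential. For $A\in\mathcal A_\kappa$, let $\Pi_{f,A}$ be the target with potential $f(x^\top Ax)$. The Gaussian profile is $f(t)=t/2$, and the Student profile with $\nu>0$ degrees of freedom is $f(t)=\frac{\nu+d}{2}\log(\nu+t)$.
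\end{definition}

A sampler may depend on $d$, $\kappa$ and $f$, but not on $A$.

\section{Limit of the gradient information}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $d\ge CL^7$ and $2\le\kappa\le d$, and let $f$ be a profile. For every exact $L$-sampler there is $A\in\mathcal A_\kappa$ such that its kernel $P$ for the target $\Pi_{f,A}$ satisfies
\[
\Gap(P)\le C\gamma_L .
\]
\end{theorem}

The idea is as follows. For a randomly rotated $A$, the output is a linear combination of Gaussian vectors whose coefficients are polynomials in $A$. Exactness will force these polynomials, suitably weighted, to stay bounded far beyond the spectrum of $A$. A polynomial that is bounded on a long interval varies slowly near the origin, and this makes the jump small.

Fix an exact $L$-sampler. A \emph{site} is a point of $\R^d$ in type I, and a point together with the kind of call in type II. We use the same letter for a site and its point. For a finite set $S$ of sites, let $S_0$ be the set of points at which $S$ asks for the value, and $S_1$ the set at which it asks for the gradient or field. In type I, $S_0=S_1=S$.

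By omitting repeated calls and adding calls whose answers are ignored, we may assume that the sampler always calls exactly $k+1$ distinct sites $q_0=x,q_1,\dots,q_k$. Here $k=L$ in type I and $k=2L$ in type II, so $k+1\le n$.

\subsection{A balance identity}

Fix a potential $U$ and $\delta>0$. Define a decoy potential $U_\circ(x)=|x|^2/2+M_\circ$, with the constant $M_\circ$ so large that
\begin{equation}\label{eq:decoy}
2\cdot3^k\int e^{-U_\circ}\le\delta\int e^{-U}.
\end{equation}
For $J\subset\{0,\dots,k\}$, \emph{run $J$} is the execution in which call $i$ is answered from $(U,\nabla U)$ if $i\in J$, and from $(U_\circ,\nabla U_\circ)$ otherwise. Denote its sites by $q_i^J$ and its output by $y^J$, and put $S^J_I=\{q^J_i:i\in I\}$. The true execution is run $\{0,\dots,k\}$.

The next lemma says that, jointly with the visited sites, the output is distributed like the input, up to terms from runs with fewer true answers.

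\begin{lemma}\label{lem:balance}
Let $x\sim\Pi$ and $1\le j\le k+1$. For every Borel function $\psi$, with values in $[0,1]$, of a point and a set of $j$ sites,
\begin{equation}\label{eq:balance}
\Bigg|\sum_{\substack{0\in J\subset I\subset\{0,\dots,k\}\\ |I|=j}}(-1)^{|I\setminus J|}\,
\E\big[\psi(y^J,S_I^J)-\psi(x,S^J_I)\big]\Bigg|\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be a continuous function from the sites to $[0,1]$. Tile $\R^d$ by cubes of side $h<1$, with a uniform random shift. Mark the cubes independently, each with probability equal to the value of $p$ at its centre. For each cube, take a smooth $[0,1]$-valued function that is supported in its interior and equals $1$ on the concentric cube of side $(1-h)h$. Let $\chi$ be the sum of these functions over the marked cubes, and put
\[
\widetilde U=\chi U+(1-\chi)U_\circ .
\]
In type II, build $\chi$ from $p$ on the value sites, build $\chi'$ independently from $p$ on the field sites, and put $\widetilde\xi=\chi'\nabla U+(1-\chi')\nabla U_\circ$. Since $e^{-\widetilde U}\le e^{-U}+e^{-U_\circ}$, the function $\widetilde U$ is a potential. Let $\widetilde y$ be the output with these answers. By exactness, for every realisation of the tiling and the marks, and every bounded Borel $F$,
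\[
\int e^{-\widetilde U(x)}\,\E[F(\widetilde y)-F(x)]\,\dif x=0 .
\]

Fix $x$ and the seed. The $2^{k+1}$ runs visit finitely many sites. With probability tending to $1$ as $h\to0$, all these sites lie in the interiors of the smaller cubes, and distinct points lie in distinct cubes. On this event each site $q$ receives either the true or the decoy answer, independently of the other sites, and the probability of the true answer tends to $p(q)$. Put $\pi_J=e^{-U}$ if $0\in J$, and $\pi_J=e^{-U_\circ}$ otherwise. Averaging over the tiling and the marks, and using dominated convergence, we get
\[
\sum_J\int\pi_J(x)\,\E\Big[(F(y^J)-F(x))\prod_{i\in J}p(q_i^J)\prod_{i\notin J}\big(1-p(q_i^J)\big)\Big]\dif x=0 .
\]
The product of the weights equals $\sum_{I\supset J}(-1)^{|I\setminus J|}\prod_{i\in I}p(q^J_i)$. Take $p=t_1p_1+\dots+t_jp_j$, with bounded continuous $p_i\ge0$ and small $t_i\ge0$, and extract the coefficient of $t_1\cdots t_j$. This gives
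\[
\sum_{J\subset I,\ |I|=j}(-1)^{|I\setminus J|}\int\pi_J(x)\,\E\big[\psi(y^J,S_I^J)-\psi(x,S_I^J)\big]\dif x=0
\]
when $\psi$ is the product of $F$ and the symmetrisation of $p_1\otimes\dots\otimes p_j$. Such functions determine any finite signed measure that is symmetric in the $j$ sites, so the identity holds for all bounded Borel $\psi$. There are at most $2\cdot3^k$ terms with $0\notin J$. Divide by $\int e^{-U}$ and bound these terms by (\ref{eq:decoy}).
\end{proof}

\subsection{Frames}

Let $\mathcal L_n$ be the span of the functions $s^{-1},1,s,\dots,s^n$. Choose $n+2$ points of $[1,\sqrt\kappa]$ that maximise the absolute interpolation determinant of this space. By Cramer's rule, their Lagrange basis is bounded by $1$ on $[1,\sqrt\kappa]$. Complete them to $N=2n+3$ distinct nodes $s_1=1,s_2,\dots,s_N$ in $[1,\sqrt\kappa]$.

If a matrix $F(s)$ has entries in $\mathcal L_n$ and $\max_l|F(s_l)|\le1$, then
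\begin{equation}\label{eq:extrapolation}
|F(s)|\le n+2\quad(1\le s\le\sqrt\kappa),\qquad
|F(s)|\le14(n+2)\Big(\frac{14s}{\sqrt\kappa}\Big)^n\quad(s\ge\sqrt\kappa).
\end{equation}
The first bound is interpolation. For the second, $sF(s)$ is a polynomial of degree at most $n+1$, bounded by $(n+2)\sqrt\kappa$ on $[1,\sqrt\kappa]$. By the extremal property of Chebyshev polynomials, its norm at $s\ge\sqrt\kappa$ exceeds this bound by a factor of at most $(4s/(\sqrt\kappa-1))^{n+1}\le(14s/\sqrt\kappa)^{n+1}$.

Put $d_l=\lfloor d/(2N)\rfloor$ for $l\ge2$ and $d_1=d-\sum_{l\ge2}d_l$. Then $d_1\ge d/2$ and $d_l\ge d/(12n)$ for all $l$. Split $\R^d$ into orthogonal subspaces of dimensions $d_1,\dots,d_N$, rotated by a Haar distributed orthogonal matrix, and let $E_l$ be the projections onto them. Set
\[
B=\sum_{l=1}^Ns_lE_l,\qquad A=B^2\in\mathcal A_\kappa .
\]
Fix $0<\epsilon\le1/(70n^2)$ and let
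\begin{equation}\label{eq:R}
R=\sqrt\kappa\,\max\Big\{1,\ \tfrac1{14}(70n^2\epsilon)^{-1/n}\Big\}.
\end{equation}

We call a $d\times r$ matrix $G$ \emph{white} if $|d_l^{-1}G^\top E_lG-I_r|\le\epsilon$ for all $l$. For $w\in\mathcal L_n^r$, write
\[
w[G]=\sum_iw_i(B)g_i=\sum_lE_lG\,w(s_l),
\]
where $g_i$ are the columns of $G$. If $G$ is white, each $E_lG$ has full column rank, so $u=w[G]$ determines $w$. We then put
\[
\|u\|_G=\max_{1\le s\le R}|w(s)| .
\]

\begin{definition}[Frame]
For a finite set $S$ of sites, let $V(S)$ be the linear span of $S_0\cup BS_0\cup S_1\cup AS_1$. A \emph{frame} of $S$ is a white matrix $G$, with columns in $V(S)$, such that every vector of $V(S)$ has the form $w[G]$ with entries of $w$ in $\mathcal L_n$.
\end{definition}

A frame does not refer to the order in which the sites were visited. The next lemma is the source of the exponent in (\ref{eq:rate}). A change of frame $W$ has an inverse of the same degree, so near orthogonality can be expressed by $W^\top-W^{-1}$, which has degree $n$, in place of $W^\top W-I$, which has degree $2n$.

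\begin{lemma}\label{lem:frames}
If $G$ and $G'$ are frames of $S$, then $\|u\|_G\le(1+1/n)\|u\|_{G'}$ for all $u\in V(S)$.
\end{lemma}

\begin{proof}
Express the columns of each frame in the other. This gives matrices $W(s)$ and $W'(s)$, with entries in $\mathcal L_n$, such that
\[
E_lG'=E_lG\,W(s_l),\qquad E_lG=E_lG'\,W'(s_l).
\]
Let $u=w[G]=w'[G']$. By full column rank, $WW'=I$, $W'W=I$ and $w=Ww'$ at every node. After multiplication by $s^2$ these are identities between polynomials of degree at most $2n+2<N$. Hence they hold for all $s>0$. In particular $W$ is square and $W^{-1}=W'$.

By whiteness, the squared singular values of $W(s_l)$ lie between $(1-\epsilon)/(1+\epsilon)$ and its reciprocal. For any invertible $W$, the norm $|W^\top-W^{-1}|$ is the maximum of $|\sigma-\sigma^{-1}|$ over its singular values $\sigma$. Thus $|W^\top-W'|\le3\epsilon$ at the nodes. Since $3(n+2)\le5n$, (\ref{eq:extrapolation}) and (\ref{eq:R}) give $|W^\top-W^{-1}|\le1/n$ on $[1,R]$. Therefore $|W|\le1+1/n$ on $[1,R]$, and $w=Ww'$ proves the claim.
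\end{proof}

\subsection{Frames generated by a run}

From now on $A$ is random as above, $U(q)=f(q^\top Aq)$, and $x\sim\Pi_{f,A}$ given $A$. Since $\det A$ is fixed, we choose the decoy independently of $A$. The first part of the next lemma is a form of the block Krylov reduction of \citet{CDL}.

\begin{lemma}\label{lem:run}
Let $0\in J$. On an extension of the probability space there is a matrix $\Gamma=\Gamma^J=(g_0,\dots,g_k)$, with $g_0$ a positive multiple of $Bx$, that has the following properties.
\begin{enumerate}
\item The matrices $\Gamma^\top E_l\Gamma$ have the same law as if $\Gamma$ had independent standard normal entries and were independent of $A$.
\item Each $q_i^J$ has the form $p_0(A)x+\sum_{m=1}^kp_m(A)g_m$ with random polynomials $p_m$.
\item If $\Gamma$ is white, then for each $I\supset J$ the set $S_I^J$ has a frame $G_I$, and $\|u\|_{G_I}=\|u\|_\Gamma$ for $u\in V(S^J_I)$.
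\end{enumerate}
\end{lemma}

\begin{proof}
We drop the superscript $J$. The vector $Bx$ is spherically symmetric and independent of $A$. Rescale it to an independent $\chi_d$-distributed length to obtain $g_0$. Then $g_0$ is standard normal and independent of $A$.

Let $J_1$ be the set of $i\in J$ for which call $i$ asks for a gradient or field. The answer to call $i$ is determined by $q_i$ and $Aq_i$ if $i\in J_1$, by $q_i^\top Aq_i$ if $i\in J\setminus J_1$, and by $q_i$ if $i\notin J$. We define $g_i$ recursively. Let $\mathcal F_i$ be generated by the seed, $x$, $g_1,\dots,g_i$ and the above quantities for calls $0,\dots,i$. Let
\[
V_i=\operatorname{span}\big(\{x,g_1,\dots,g_i\}\cup\{Aq_m:m\le i,\ m\in J_1\}\big),
\]
which has dimension less than $d$. For $i\ge1$, choose an $\mathcal F_{i-1}$-measurable unit vector $e\perp V_{i-1}$ with $q_i\in V_{i-1}+\R e$. Draw a new standard normal vector $\widetilde g$. Choose an orthogonal map $O$, depending on $\mathcal F_{i-1}$ and $\widetilde g$, that fixes $V_{i-1}$ pointwise and sends the component of $\widetilde g$ in $V_{i-1}^\perp$ to a positive multiple of $e$. Set $g_i=O\widetilde g$.

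Given $\mathcal F_i$, the law of $A$ is invariant under conjugation by the orthogonal maps that fix $V_i$ pointwise. Indeed, given $x$ it is invariant under the maps that fix $x$. If it is invariant under a compact group that fixes $q$, then conditioning on $q^\top Aq$ keeps this invariance, and conditioning on $Aq$ keeps it for the subgroup that fixes $Aq$. The assertion follows by induction.

Consequently $(O^\top AO,x,g_1,\dots,g_{i-1},\widetilde g)$ has the same law as $(A,x,g_1,\dots,g_{i-1},\widetilde g)$. Rotating the first tuple by $O$ gives $(A,x,g_1,\dots,g_i)$. So, in the expectation of a function that is invariant under simultaneous rotations, we may replace $g_i$ by $\widetilde g$. Integrating out $\widetilde g$ leaves an invariant function of the earlier variables. Doing this for $i=k,\dots,1$ proves part 1.

By construction, for $i\ge1$,
\begin{equation}\label{eq:recursion}
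q_i\in u_i+\operatorname{span}\big(\{x\}\cup\{Aq_m:m<i,\ m\in J_1\}\big)
\quad\text{for some }u_i\in\operatorname{span}(g_1,\dots,g_i).
\end{equation}
This proves part 2.

Suppose that $\Gamma$ is white and $I\supset J$. Write $u_i=\Gamma a_i$, where $a_i\in\R^{k+1}$ is orthogonal to the coordinate vector $e_0$. Let the columns of $T$ be $e_0$ and an orthonormal basis of the span of $\{a_i:i\in I\setminus\{0\}\}$, and put $G_I=\Gamma T$. This matrix is white, and its columns lie in $V(S_I)$ by (\ref{eq:recursion}).

Use (\ref{eq:recursion}) to express the $q_i$, $i\in I$, successively in terms of $G_I$. The vector $x$ has degree $-1$ in $s$, each $u_i$ has degree $0$, and multiplication by $A$ adds $2$. No power below $s^{-1}$ occurs. In type I, $q_i$ has degree at most $2i-1$, so $Bq_i$ and $Aq_i$ have degree at most $2L+1$. In type II, a site chosen after $m$ field calls has degree at most $2m$. Thus $Aq$ has degree at most $2L$ at a field site, and $Bq$ has degree at most $2L+1$ at a value site. Hence $G_I$ is a frame. Finally, $w[G_I]=(Tw)[\Gamma]$ and $|Tw|=|w|$, which proves part 3.
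\end{proof}

\subsection{The jump in the slowest eigenspace}

Let $y$ be the output of the true execution. Let $\vartheta$ be the angle between $E_1x$ and $E_1y$. Both vectors are almost surely non-zero, since $x$ and $y$ have law $\Pi_{f,A}$ given $A$.

\begin{proposition}\label{prop:angle}
Suppose that a $d\times(k+1)$ standard normal matrix independent of $A$ is white with probability at least $1-\delta$. Then
\[
\Prob(\sin\vartheta>Cn/R)\le3^{n^2}\delta .
\]
\end{proposition}

\begin{proof}
Put $\theta_j=2(1+1/n)^jd_1^{-1/2}$. For $0\in J$, let $\Omega_J$ be the event that
\[
\Gamma^J\text{ is white},\qquad y^J\in(S^J_J)_0,\qquad
\|By^J\|_{\Gamma^J}\le\theta_{|J|}\,|E_1y^J| .
\]
Let $\eta_j=\max_{|J|\le j}\Prob(\Omega_J^c)$, with $\eta_0=0$. We bound $\eta_j$ by induction.

Fix $j\ge1$. Put $\psi(z,S)=0$ if $z\in S_0$ and some frame $G$ of $S$ satisfies $\|Bz\|_G\le\theta_{j-1}|E_1z|$. Put $\psi(z,S)=1$ otherwise. The condition is semialgebraic in $(A,z,S)$ by the Tarski--Seidenberg theorem, so $\psi$ is jointly Borel. For $0\in J\subset I$ and $|I|=j$ we have three facts.
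\begin{enumerate}
\item[(a)] If $\Gamma^J$ is white, then $\psi(x,S_I^J)=0$. Indeed, write $Bx=\varrho g_0$ with $\varrho>0$. Then $\|Bx\|_{G_I}=\varrho$, while $|E_1x|=\varrho|E_1g_0|\ge\varrho\sqrt{d_1}/2$.
\item[(b)] If $J\ne I$, then $\psi(y^J,S_I^J)=0$ on $\Omega_J$. This follows from part 3 of Lemma \ref{lem:run}, since $|J|\le j-1$.
\item[(c)] If $J=I$, $\Gamma^J$ is white and $\psi(y^J,S^J_J)=0$, then $\Omega_J$ occurs. This follows from Lemma \ref{lem:frames}, applied to $G_J$ and the frame in the definition of $\psi$.
\end{enumerate}
Apply Lemma \ref{lem:balance} for each $A$ and average over $A$. The sum in (\ref{eq:balance}) has at most $3^k$ terms, and those with $J=I$ have positive sign. By (a) and (b),
\[
\sum_{0\in J,\ |J|=j}\E\,\psi(y^J,S_J^J)\le\delta+3^k(\delta+\eta_{j-1}).
\]
By (c), $\eta_j\le2\delta+3^k(\delta+\eta_{j-1})$, so $\delta+\eta_j\le3^{k+1}(\delta+\eta_{j-1})$. Hence $\eta_{k+1}\le3^{n^2}\delta$.

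It remains to bound $\vartheta$ on $\Omega_J$ for $J=\{0,\dots,k\}$. We may assume that $R\ge4n$. Write $By=w[\Gamma]$ and $w=(w_0,w_\perp)$. By part 2 of Lemma \ref{lem:run} and the degree count in its proof, $w_\perp$ is an odd vector polynomial of degree at most $n$. Let $K=\max_{[-R,R]}|w_\perp|$. Bernstein's inequality gives $|w_\perp'(s)|\le nK/\sqrt{R^2-s^2}$. Since $w_\perp(0)=0$,
\[
\max_{[-1,1]}|w_\perp|\le2nK/R\le K/2 .
\]
By oddness, the maximum $K$ is therefore attained on $[1,R]$. As $k+1\le n$, we get $K\le\theta_{k+1}|E_1y|\le2e\,d_1^{-1/2}|E_1y|$. Now $E_1y=E_1\Gamma w(1)$, and $E_1g_0$ is parallel to $E_1x$. By whiteness,
\[
|E_1y|\sin\vartheta\le\sqrt{2d_1}\,|w_\perp(1)|\le\frac{Cn}{R}\,|E_1y| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $m\ge r$, the singular values of an $m\times r$ standard normal matrix lie within $\sqrt r+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{DS}. Hence Proposition \ref{prop:angle} applies with
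\[
\epsilon=21t\sqrt{n/d},\qquad\delta=2Ne^{-t^2/2},\qquad n\le t\le t_*:=\frac{\sqrt d}{1470\,n^{5/2}} .
\]
The angle $\vartheta$ does not depend on these parameters. By (\ref{eq:R}), $(n/R)^2\le C\gamma_Lt^{2/n}$. So there is an absolute constant $C_1\ge1$ such that
\[
\Prob\big(\sin^2\vartheta>C\gamma_Lt^{2/n}\big)\le e^{-t^2/4}\qquad(C_1n\le t\le t_*).
\]
If $d\ge CL^7$ with $C$ large, then $t_*\ge2C_1n$ and $t_*^2\ge32\log d$. Use the last display at the points $t=jC_1n\le t_*$, $j\in\mathbb N$, where $t^{2/n}\le Cj$. Since $\gamma_L\ge d^{-2}$,
\[
\E\sin^2\vartheta\le C\gamma_L\sum_{j\ge1}je^{-(j-1)^2}+e^{-t_*^2/16}\le C\gamma_L .
\]
Fix $A$ for which the same bound holds conditionally on $A$.

Consider the matrix-valued function $F(x)=(E_1x)(E_1x)^\top/|E_1x|^2$. Under $\Pi_{f,A}$ the direction of $E_1x$ is uniform in a space of dimension $d_1$, so the variances of the entries of $F$ sum to $1-1/d_1\ge1/2$. The squares of the entries of $F(y)-F(x)$ sum to $2\sin^2\vartheta$. Using the entries as test functions gives $\Gap(P)\le2\,\E[\sin^2\vartheta\mid A]\le C\gamma_L$.
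\end{proof}

\begin{remark}\label{rem:ula}
Exactness cannot be replaced by approximate invariance over one step. The unadjusted Langevin step $y=x-\tau Ax+\sqrt{2\tau}\,v$, with $v$ standard normal, sends $\mathcal N_d(0,A^{-1})$ to $\mathcal N_d(0,A^{-1}+\tau^2A)$. For $\kappa=2$ and $\tau=d^{-0.3}$, the total variation error is $O(\tau^2\sqrt d)\to0$. Yet the gap of this chain, with respect to its own invariant law, is at least $\tau\gg d^{-1/3}$.
\end{remark}

\section{Butterworth kernels}\label{sec:kernel}

\subsection{Butterworth transform}

\begin{definition}[Butterworth transform]
Let $\phi_j=(2j-1)\pi/(2n)$ and $\beta_j=2\sin\phi_j$. For $h>0$, the transform $\Phi_{L,h}$ of $(x,v)$ performs, for $j=1,\dots,n$ in turn,
\[
v\leftarrow v-\beta_jh\nabla U(x)\quad(j\text{ odd}),\qquad
x\leftarrow x+\beta_jhv\quad(j\text{ even}).
\]
The kernel $P_{L,h}$ draws $v\sim\mathcal N_d(0,I_d)$ and proposes the first component of $\Phi_{L,h}(x,v)$. It accepts with probability $\min\{1,e^{-\Delta}\}$, where $\Delta$ is the increase of $U(x)+|v|^2/2$.
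\end{definition}

Each step preserves Lebesgue measure and is inverted by conjugation with the flip $v\mapsto-v$. Since $\beta_j=\beta_{n+1-j}$, the same holds for $\Phi_{L,h}$. Hence $P_{L,h}$ is $\Pi$-reversible \citep[Section 4.3]{KS}. It makes calls at $x$ and at $L$ new points, the last of which is the proposal, so it is an exact $L$-sampler of type I. For $L=1$ the transform is a leap-frog step of size $2h$. For $L=2$ its coefficients are those of the two-stage scheme proposed by \citet{MKS}.

We use the classical ladder formula for the filter of \citet{But}; see \citet{WS} for a proof. Define
\[
\mathcal B_n(p)=\prod_{j=1}^n(p+\sin\phi_j-\mathrm i\cos\phi_j),
\]
so that $\mathcal B_n(0)=1$ and $|\mathcal B_n(\mathrm iu)|^2=1+u^{2n}$ for real $u$. The formula says that the ladder with elements $\beta_1,\dots,\beta_n$ and unit terminations has transmission coefficient $1/\mathcal B_n$. In matrix form,
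\begin{equation}\label{eq:ladder}
\begin{pmatrix}1&1\end{pmatrix}
\begin{pmatrix}1&0\\\beta_1p&1\end{pmatrix}
\begin{pmatrix}1&\beta_2p\\0&1\end{pmatrix}\cdots
\begin{pmatrix}1&0\\\beta_np&1\end{pmatrix}
\begin{pmatrix}1\\1\end{pmatrix}=2\mathcal B_n(p).
\end{equation}

Let $U(x)=x^\top Ax/2$ with $A\in\mathcal A_\kappa$. Work in an eigenbasis of $A$, with eigenvalues $\lambda_i$, and put $z_i=\sqrt{\lambda_i}\,x_i$. The target becomes $\mu=\mathcal N_d(0,I_d)$. The transform acts on $(z_i,v_i)$ by a matrix of determinant one whose entries are polynomials in $u=h\sqrt{\lambda_i}$. The flip symmetry makes its diagonal entries equal. We write it as
$\left(\begin{smallmatrix}\ma&\mb\\\mc&\ma\end{smallmatrix}\right)$, put $\me=\mb+\mc$, and use a subscript $i$ for evaluation at $h\sqrt{\lambda_i}$. Since $\ma^2-1=\mb\mc$,
\begin{equation}\label{eq:energy}
2\Delta=\sum_{i=1}^d\me_i\big(\mc_iz_i^2+2\ma_iz_iv_i+\mb_iv_i^2\big).
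\end{equation}

\begin{lemma}\label{lem:butterworth}
For $0\le u\le1/16$ we have $|\me|=2u^n$, $|\ma|\le2$, $|\mb|\le2$ and $|\mc|\le3nu$. If $u$ is uniform on $[u_0/2,u_0]$ with $0<u_0\le1/16$, then
\[
\Prob\big(|\mb|\ge\min\{1,nu_0\}/240\big)\ge1/12 .
\]
\end{lemma}

\begin{proof}
Conjugation by $\operatorname{diag}(1,-\mathrm i)$ turns the steps of the transform into the factors of (\ref{eq:ladder}) with $p=\mathrm iu$. Thus $\ma+\mathrm i(\mb-\mc)/2=\mathcal B_n(\mathrm iu)$. The squared modulus of the left-hand side is $1+\me^2/4$, so $|\me|=2u^n$. Write $\mathcal B_n(\mathrm iu)=\sqrt{1+u^{2n}}\,e^{\mathrm i\theta(u)}$ with $\theta(0)=0$. Then $|\ma|\le\sqrt{1+u^{2n}}$, and both $\mb$ and $-\mc$ are within $u^n$ of $\sqrt{1+u^{2n}}\sin\theta$. Moreover,
\[
\theta'(u)=\sum_{j=1}^n\frac{\sin\phi_j}{1-2u\cos\phi_j+u^2}\in[n/3,2n],
\]
because $\sum_j\sin\phi_j=1/\sin(\pi/(2n))\in[2n/\pi,n]$. This proves the first claim.

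For the second, $\theta(u)$ ranges over an interval of length $\ell\ge nu_0/6$, and its density there is at least $1/(6\ell)$. On at least half of any interval of length $\ell$ we have $|\sin\theta|\ge\min\{1,\ell\}/20$. So $|\sin\theta|\ge\min\{1,nu_0\}/120$ with probability at least $1/12$. Finally, $u^n\le u_0^3\le\min\{1,nu_0\}/240$.
\end{proof}

\subsection{Butterworth-Metropolis kernel}

A step size that suits typical states can be rejected almost always on a small set, which destroys the spectral gap \citep{LST}. We therefore mix four step sizes. The smaller ones are needed only to leave small sets.

\begin{definition}[Butterworth-Metropolis kernel]\label{def:bm}
Let $\rho_0\le1/16$ be a small absolute constant, to be fixed below, and put $h_M=\rho_0(M\kappa d^{1/n})^{-1/2}$. With probability $1/2$, stay at the current state. With probability $1/8$ for each $M\in\{1,d^{1/n},d^{1/2}\}$, draw $h$ uniformly from $[h_M/2,h_M]$ and apply $P_{L,h}$. With probability $1/8$, apply $P_{1,h}$ with $h=(4\kappa d)^{-1/2}$.
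\end{definition}

The next lemma is a version of the usual argument from isoperimetry to conductance \citep[see][]{ALPW}, adapted to steps whose lengths are random and differ between coordinates.

\begin{lemma}\label{lem:flow}
Let $h$ be random, $0<\tau\le1$ and $\eta\ge0$. Assume that
\begin{enumerate}
\item $|\ma_i|\le2$ and $\mb_i\ne0$ almost surely, and $\Prob(|\mb_i|\ge\sqrt\tau/240)\ge1/12$, for each $i$;
\item for each $h$, we have $\Prob(\Delta\le8\mid z,h)\ge7/8$ for all $z$ outside a set of $\mu$-measure at most $\eta$.
\end{enumerate}
Then every Borel set $D$ with $\mu(D)=e^{-m}\le1/2$ satisfies
\[
\E\int_DP_{L,h}(z,D^c)\,\mu(\dif z)\ge c\,e^{-m}\min\{1,\sqrt{\tau m}\}-C\eta .
\]
\end{lemma}

\begin{proof}
Fix $h$, and denote the integral by $Q_h$. Let $F(z)$ be the probability that the proposal $(\ma_iz_i+\mb_iv_i)_i$ lies in $D$. Then $\mb_i\partial_iF=\ma_i\E[v_i1_D(\text{proposal})]$, so $\sum_i\mb_i^2(\partial_iF)^2\le4$ by Bessel's inequality. Put
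\[
Z=\{|F-1_D|\ge1/4\},\qquad\widetilde F=\min\{1,\max\{0,2F-1/2\}\}.
\]
Outside $Z$ we have $\widetilde F=1_D$ and $\nabla\widetilde F=0$. From a point of $Z$ that is not exceptional in condition 2, the chain crosses between $D$ and $D^c$ with probability at least $e^{-8}/8$. Hence $\mu(Z)\le\eta+16e^8Q_h$.

Let $D_\alpha$, $\alpha\in\mathbb N_0^d$, be the coefficients of $1_D$ in the orthonormal Hermite basis. Splitting $1_D=(1_D-\widetilde F)+\widetilde F$, we get
\begin{equation}\label{eq:hermite}
\sum_\alpha\min\Big\{1,\sum_i\mb_i^2\alpha_i\Big\}D_\alpha^2
\le2\int(1_D-\widetilde F)^2\dif\mu+2\int\sum_i\mb_i^2(\partial_i\widetilde F)^2\dif\mu
\le C(Q_h+\eta).
\end{equation}
For $\alpha\ne0$, put $\bar\alpha=\sum_i\alpha_i$. By concavity and condition 1,
\[
\E\min\Big\{1,\sum_i\mb_i^2\alpha_i\Big\}\ge\sum_i\frac{\alpha_i}{\bar\alpha}\,\E\min\{1,\bar\alpha\mb_i^2\}\ge c\,(1-e^{-\tau\bar\alpha}).
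\]
So the mean of the left-hand side of (\ref{eq:hermite}) is at least $c\,\Prob(z\in D,z'\notin D)$, where $z'=e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,v$ and $z,v$ are independent with law $\mu$.

By the theorem of \citet{Bor}, among sets of a given measure this probability is smallest for a half-space $\{z_1\ge t\}$. Here $t\ge0$ and $m\le C(1+t^2)$, so the normal hazard rate on $[t,\infty)$ is at least $c\sqrt m$. Thus, given $z_1\ge t$, we have $z_1\le t+\sqrt\tau$ with probability at least $c\min\{1,\sqrt{\tau m}\}$. In that case $v_1<-2$ implies $z_1'<t$. This completes the proof.
\end{proof}

\begin{proposition}\label{prop:gauss}
Let $2\le\kappa\le d$. If $\rho_0$ is a sufficiently small absolute constant, the Butterworth-Metropolis kernel has gap at least $c\min\{1,\gamma_L\}$ on $\mathcal N_d(0,A^{-1})$ for every $A\in\mathcal A_\kappa$.
\end{proposition}

\begin{proof}
Put $\gamma=\min\{1,\gamma_L\}\ge d^{-2}$ and let $\mu(D)=e^{-m}\le1/2$. We show that one of the four moves has mean flow at least $c\sqrt\gamma\,\mu(D)$ from $D$ to $D^c$. Cheeger's inequality \citep{LSo}, which bounds the gap of a reversible kernel below by a constant times its squared conductance, then gives the claim. Until $\rho_0$ is fixed, the constants do not depend on it.

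Consider the move with parameter $M$, and put $\rho=\rho_0M^{-1/2}$. Then $h\sqrt{\lambda_i}\le\rho d^{-1/(2n)}$. Condition 1 of Lemma \ref{lem:flow} holds with $\tau=\min\{1,\rho^2\gamma_L\}$ by Lemma \ref{lem:butterworth}, since the polynomial $\mb$ has finitely many zeros. The same lemma gives
\[
|\me_i|\le2\rho^nd^{-1/2},\qquad|\me_i\mc_i|\le6n\rho^{n+1}d^{-1/2-1/(2n)} .
\]
Call $z$ good if $\sum_i\me_i\mc_i(z_i^2-1)\le1$ and $\sum_i\me_i^2z_i^2\le1$. By (\ref{eq:energy}),
\[
2\Delta=\sum_i\me_i\mc_i(z_i^2-1)+\sum_i\me_i^2+\sum_i\me_i\big(2\ma_iz_iv_i+\mb_i(v_i^2-1)\big).
\]
For good $z$, the first two sums are each at most $1$, and the third has mean zero and variance at most $24$. By Chebyshev's inequality, $\Delta\le8$ with probability at least $7/8$.

Since $6n\rho^{n+1}\le1$, both $\sum_i(\me_i\mc_i)^2$ and $\max_i|\me_i\mc_i|$ are at most $6n\rho^{n+1}d^{-1/n}$. Also, the second requirement for goodness holds when $|z|^2\le d\rho^{-2n}/4$. Bernstein's inequality for weighted sums of $z_i^2-1$ now gives condition 2 with
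\[
\eta=2e^{-KT_M},\qquad K=\frac{c}{n\rho_0^{\,n+1}},\qquad T_M=d^{1/n}M^{(n+1)/2}.
\]
For small $\rho_0$ we have $K-1\ge e^n/\rho_0$ for all $n\ge3$. Moreover, $e^nd^{1/n}\ge e^{2\sqrt{\log d}}\ge1+2\log d$. Therefore, if $M\log2\le m\le T_M$, then
\[
\eta\le2e^{-m}e^{-1/\rho_0}d^{-2},\qquad\min\{1,\sqrt{\tau m}\}\ge c\rho_0\sqrt\gamma .
\]
Fix $\rho_0$ so small that the error term in Lemma \ref{lem:flow} is at most half the main term. We obtain the required flow for $M\log2\le m\le T_M$. The three values of $M$ cover the ranges
\[
[\log2,\,d^{1/n}],\qquad[d^{1/n},\,d^{1/2}],\qquad[d^{1/2},\,d^{(n+1)/4}].
\]

For $m\ge d^{(n+1)/4}$ we use the fourth move. Here $\ma=1-2u^2$, $\mb=2u$, $\mc=-2u(1-u^2)$ and $\me=2u^3$, with $1/(4\kappa d)\le u^2\le1/(4d)$. Since $\me\mc<0$, we can maximise (\ref{eq:energy}) over $z$ and get
\[
2\Delta\le-\sum_i\frac{\me_i}{\mc_i}v_i^2\le\frac{|v|^2}{3d}.
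\]
So Lemma \ref{lem:flow} applies with $\eta=0$ and $\tau=1/(\kappa d)$. As $m\ge2^{(n-3)/4}d\ge cn^2d$, we have $\tau m\ge c\gamma_L$, which gives the required flow.
\end{proof}

\subsection{Scale mixture and heavy tails}

For Student targets we introduce a global scale $g$, in the spirit of parameter expansion \citep{LW} and of the Haar mixture used by \citet{KS}. Fix $\nu>0$. For any potential, define
\[
\zeta(q)=\frac{\nu\,\nabla U(q)}{\nu+d-q^\top\nabla U(q)}\quad\text{if }0\le q^\top\nabla U(q)<\nu+d,
\]
and $\zeta(q)=0$ otherwise. Let $K(x,\cdot)=\mathcal G\big((\nu+d)/2,(\nu+x^\top\zeta(x))/2\big)$ and $\overline\Pi(\dif x,\dif g)=\Pi(\dif x)K(x,\dif g)$.

\begin{definition}[Mixed Butterworth-Metropolis kernel]\label{def:mixed}
Draw $g\sim K(x,\cdot)$, make one of the following moves with probability $1/2$ each, and discard the scale.
\begin{enumerate}
\item Update $x$ as in Definition \ref{def:bm}, with force $g\zeta$ in place of $\nabla U$ and step $h/\sqrt g$ in place of $h$. Compute $\Delta$ from the negative log density of $\overline\Pi$ at the fixed $g$.
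\item Draw $g'\sim\mathcal G(\nu/2,\nu/2)$, propose $(x\sqrt{g/g'},g')$, and apply the Metropolis--Hastings rule for $\overline\Pi$.
\end{enumerate}
\end{definition}

The transform preserves volume and has the flip symmetry for any measurable force. The second move is an independence proposal for $g$ in the coordinates $(\sqrt g\,x,g)$. So both moves are $\overline\Pi$-reversible for every potential, and the resulting kernel on $\R^d$ is a reversible exact $L$-sampler of type I.

\begin{theorem}\label{thm:lower}
Let $2\le\kappa\le d$ and $L\ge1$, and let $f$ be the Gaussian profile or a Student profile. There is a reversible exact $L$-sampler whose kernel $P$ for $\Pi_{f,A}$ is a positive operator and satisfies $\Gap(P)\ge c\min\{1,\gamma_L\}$ for every $A\in\mathcal A_\kappa$. If also $d\ge CL^7$, then
\[
\sup_{\text{exact $L$-samplers}}\ \inf_{A\in\mathcal A_\kappa}\Gap(P)\ \asymp\ \min\Big\{1,\frac{L^2}{\kappa\,d^{1/(2L+1)}}\Big\}.
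\]
The constants do not depend on $\nu$.
\end{theorem}

\begin{proof}
In the Gaussian case use Proposition \ref{prop:gauss}. The kernel is positive because it holds with probability $1/2$.

In the Student case use Definition \ref{def:mixed}. Direct substitution gives $\zeta(q)=Aq$, so $\overline\Pi$ has density proportional to $g^{(\nu+d)/2-1}\exp(-g(\nu+x^\top Ax)/2)$. Hence $\sqrt g\,x\sim\mathcal N_d(0,A^{-1})$ and $g\sim\mathcal G(\nu/2,\nu/2)$ are independent. The first move is the Butterworth-Metropolis kernel acting on $\sqrt g\,x$. The second is always accepted and resamples $g$. Their mixture is a random scan on a product space. It is positive, and its gap is half the smaller of the two gaps. The kernel on $\R^d$ is its compression to functions of $x$, so it is positive and its gap is at least as large.

The last assertion follows from Theorem \ref{thm:upper} and the trivial bound $\Gap(P)\le2$.
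\end{proof}

\section{Cost of relaxation}\label{sec:cost}

\begin{proposition}\label{prop:relax}
Under the conditions of Theorem \ref{thm:upper}, every exact lifted $L$-sampler has $\trel\ge c\gamma_L^{-1/2}$ for some $A\in\mathcal A_\kappa$. Every reversible exact $L$-sampler has $\trel\ge c\gamma_L^{-1}$ for some $A\in\mathcal A_\kappa$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:upper} to the sampler described after Definition \ref{def:lift}. We obtain $A$ and a function $\varphi$ of $x$, with mean zero and variance one, such that $\E(\varphi(x_1)-\varphi(x_0))^2\le C\gamma_L$ along the stationary lifted chain. For $t=\trel$, Minkowski's inequality gives
\[
1\le2-2\E[\varphi(x_0)\varphi(x_t)]=\E(\varphi(x_t)-\varphi(x_0))^2\le Ct^2\gamma_L .
\]
This is the familiar square-root bound for lifts \citep{CLP}. For a reversible kernel, use $\|P^t\|_{L_0^2}\ge1-t\Gap(P)$ instead.
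\end{proof}

We charge an $L$-sampler $L$ evaluations for each iteration.

\begin{theorem}\label{thm:cost}
Let $f$ be the Gaussian profile or a Student profile, let $d\ge C$ and let $2\le\kappa\le d^{1/4}$. Then
\[
\inf_{L\ge1}\ \inf_{\substack{\text{exact lifted}\\ \text{$L$-samplers}}}\ \sup_{A\in\mathcal A_\kappa}L\,\trel
\ \asymp\ \sqrt\kappa+\frac{\log d}{\log(e+\kappa^{-1/2}\log d)} .
\]
This order is attained by a reversible sampler without persistent variables.
\end{theorem}

\begin{proof}
The rate $\gamma_L$ increases with $L$. Let $L_0\ge2$ be the least $L$ with $\gamma_L\ge1$, that is, with $(4L+2)\log(L/\sqrt\kappa)\ge\log d$. The solution $r>1$ of $r\log r=\Lambda$ is of order $1+\Lambda/\log(e+\Lambda)$. Taking $r=L/\sqrt\kappa$ and $\Lambda\asymp\kappa^{-1/2}\log d$ shows that $L_0$ has the order of the right-hand side.

By Theorem \ref{thm:lower}, some reversible $L_0$-sampler has $\trel\le C$ for all $A\in\mathcal A_\kappa$. Conversely, if $L\ge L_0$ then $L\,\trel\ge L_0$. If $L<L_0$, then $L\le Cd^{1/8}$, so Proposition \ref{prop:relax} applies for large $d$. For some $A$ it gives
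\[
L\,\trel\ge c\sqrt\kappa\,d^{1/(4L+2)}\ge c\sqrt\kappa\,d^{1/(4L_0-2)}\ge c\,(L_0-1),
\]
where the last step uses $\gamma_{L_0-1}<1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:upper} limits what the design of transforms can achieve. Within the class of exact $L$-samplers, reflections, reference measures, Haar mixtures and learned maps cannot improve on the order $\gamma_L$ when the orientation of the target is unknown. They can still improve the constants or the robustness to the tails. By Theorem \ref{thm:lower}, Student tails cost only a constant factor once the scale is treated separately. Theorem \ref{thm:cost} also shows that the effects of $\kappa$ and $d$ on the cost of relaxation are at most additive, whereas they multiply in the cost $\sqrt\kappa\log d$ of drawing a Gaussian sample from scratch.

The upper bound concerns a budget that is respected in every iteration. It does not cover samplers with a bound only on the mean number of calls, samplers that use Hessians, or adaptive methods that accumulate information about $A$. The matching construction is proved only for Gaussian and Student targets. It uses the spectral range $[1,\kappa]$ and, in the Student case, the centre and $\nu$.

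Two questions remain open here. We have not shown that a Weave transform with unequal angles can attain the optimal angular jump $\gamma_L$ of Section \ref{sec:upper}. Nor have we shown that, for fixed $L$, some lifted sampler attains the relaxation time $\gamma_L^{-1/2}$ of Proposition \ref{prop:relax}.

\end{document}
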